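# A Tight Square-Root Law for Budget Augmentation in Robust Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust constrained Markov decision processes (RCMDPs), Markov policies can be sub-optimal, and static and dynamic adversaries can disagree. Ganguly and Ghosh therefore add the remaining budget to the state, but they compete only with policies that are feasible on every trajectory. We determine how much the budget loses against the true optimum, and how much the adversary model matters. For total variation (TV) sets of radius $\rho$, $m$ constraints and a long horizon $H$, both gaps are $\Theta(\sqrt{H\log(m+1)/\rho})$ in the worst case. The upper bound holds for every time-varying nominal model. Up to this error, whatever a history-dependent policy achieves in expectation against static adversaries, a deterministic budget policy achieves *in a single episode* against dynamic ones. Both lower bounds use two states. The upper bound extends to KL and $\chi^2$ sets with full support. We also give a sample-based algorithm that competes with the true optimum. It is polynomial for fixed $m$ and quasi-polynomial for arbitrary $m$, which is necessary under the Exponential Time Hypothesis.

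## I. Introduction

Let $G_0$ be the total reward in an episode of length $H$, and let $G_1,\dots,G_m$ be the total utilities. For a rectangular set $\mathcal P$ of transition models, the RCMDP is

$$
V^{\rm stat}=\max_\pi\ \min_{P\in\mathcal P}\mathbb E^{\pi,P}G_0\quad\text{subject to}\quad \min_{P\in\mathcal P}\mathbb E^{\pi,P}G_i\ge b_i,\quad i=1,\dots,m. \tag{1}
$$

The maximum ranges over randomized history-dependent policies. The adversary in (1) is *static*: it fixes $P$ before the episode. A *dynamic* adversary chooses each transition after seeing the history. We write $V^{\rm dyn}$ for the corresponding value.

Without constraints, the two values agree and a Markov policy attains them [2]. Ganguly and Ghosh [1] showed that with one constraint, Markov policies can be sub-optimal and the two adversaries can evaluate a policy differently. Their algorithm augments the state with the remaining budget. It competes with $V^\diamond$, the best value of a policy that satisfies the constraint on every reachable trajectory. Thus $V^\diamond\le V^{\rm dyn}\le V^{\rm stat}$.

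Under TV uncertainty every state sequence is reachable, so the benchmark $V^\diamond$ can be vacuous. Reference [1] leaves open both the expected-constraint benchmark and the treatment of many constraints with a small augmented state. This paper asks:

> *How much of the true RCMDP optimum can a policy attain if it remembers only its budget, and how much does the adversary model change the answer?*

**Definition 1.** Let $d=m+1\ge2$. A target $w\in\mathbb R^d$ is *attainable* if some policy satisfies $\mathbb E^{\pi,P}G_i\ge w_i$ for all $i$ and all $P\in\mathcal P$. The *shortfall* of a policy is

$$
\mathrm{Short}(\pi;w)=\sup_{\xi}\ \mathbb E^{\pi,\xi}\max_{0\le i\le m}(w_i-G_i)_+ ,
$$

where $\xi$ ranges over dynamic adversaries.

For $w=(V^{\rm stat},b)$, the shortfall bounds both sub-optimality and violation under either adversary. It is stricter than these, because a surplus in one episode cannot offset a deficit in another.

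**Our Contributions.** For TV sets, put $\Gamma=\sqrt{H\log d/\rho}$.

- Every attainable target has a deterministic budget policy with shortfall at most $11\Gamma$ (Theorem 1). No Slater condition, stationarity or mixing of the nominal model is needed. Markov policies can lose $\Omega(\rho H)$.
- The rate is tight for two separate reasons, even in expectation (Theorem 2). A dynamic adversary can cost every policy $\Omega(\Gamma)$. Restricting to budget policies can also cost $\Omega(\Gamma)$.
- We give an algorithm with shortfall $11\Gamma+7\epsilon H$ against $(V^{\rm stat},b)$. Its augmented state is described by $O(\epsilon^{-2}\log d)$ sampled steps, and its sample complexity is logarithmic in $m$ (Theorem 3).
- Its quasi-polynomial running time is essentially optimal (Theorem 4).

### A. Other Related Works

**RCMDP:** Kitamura et al. [3] refute the subgradient dominance property behind several policy-gradient guarantees. They also show that feasibility over stationary policies is NP-hard with many constraints. Hahn et al. [4] show that multi-objective synthesis in interval MDPs is PSPACE-hard. We know of no earlier tight bound on either gap studied here.

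**Robust MDP:** The fact that TV balls limit the span of value functions to about $1/\rho$ is used by Shi et al. [5]. We need a version for differences of value functions.

**Budget augmentation:** The schemes for anytime constraints [6] and nonlinear returns [7] discretize each coordinate, so their cost is exponential in $d$. Our compression adapts sparsification by sampling [16]. Our hardness proof adapts birthday repetition [17], in the partition form of [18].

**Approachability and incomplete information:** Blackwell's theorem [8] and its Markovian extensions [9], [10] control vector payoffs in stationary games by testing one weight vector at a time. That test fails for time-varying models (Section V-B). We use martingales of weights, an idea of Aumann and Maschler [11], together with the dual game [12] and an entropy bound on martingale variation [15].

The closest work is that of Cardaliaguet and Rainer [13] and Souquière [14], from whom we take the iterated convexification. The game in [13] has time-dependent payoffs but no controlled state. In an MDP every change of weights has a cost, and controlling that cost gives the sharp rate.

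## II. Problem Formulation

**Robust CMDP:** The state and action sets $S,A$ are finite, and the initial state $s_1$ is fixed. Step $h$ pays a known vector $g_h(s,a)\in[0,1]^d$, whose coordinate $0$ is the reward. Put $G=\sum_{h=1}^Hg_h(s_h,a_h)$.

The next state is drawn from an element of a nonempty compact set $\mathcal P_{h,s,a}$ of distributions. A static adversary picks $P\in\mathcal P=\prod_{h,s,a}\mathcal P_{h,s,a}$. A dynamic adversary picks an element of $\mathcal P_{h,s_h,a_h}$ as a function of $(s_1,a_1,\dots,s_h,a_h)$. Write

$$
\mathcal L_{h,s,a}V=\min_{p\in\mathcal P_{h,s,a}}pV,\qquad \operatorname{sp}V=\max V-\min V .
$$

**Uncertainty sets:** The TV set consists of all $p$ with $\frac12\|p-P^0_{h,s,a}\|_1\le\rho$, where $P^0$ is the nominal model and $0<\rho\le1$. The KL and $\chi^2$ sets are the analogous divergence balls. A generative model returns independent samples from $P^0_{h,s,a}$.

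**Scalarized values:** Let $\Delta_d$ be the probability simplex. For $\lambda\in\Delta_d\cup\{0\}$, set $V^\lambda_{H+1}=0$ and

$$
V_h^\lambda(s)=\max_a\big\{\langle\lambda,g_h(s,a)\rangle+\mathcal L_{h,s,a}V^\lambda_{h+1}\big\}. \tag{2}
$$

**Assumption 1.** There is $D\ge1$ such that $\operatorname{sp}(V_h^\lambda-V_h^\mu)\le D\|\lambda-\mu\|_1$ for all $h$ and all $\lambda,\mu\in\Delta_d\cup\{0\}$.

**Lemma 1.** Assumption 1 holds with $D=1/\beta$ in each of the following cases.

1. The sets are TV balls, the nominal model is arbitrary, and $\beta=\rho$.
2. The sets are KL or $\chi^2$ balls of any radius, and every nominal transition probability is at least $\beta>0$.
3. For each $h$ there is a distribution $\nu_h$ such that $p\ge\beta\nu_h$ for all $s,a$ and all $p\in\mathcal P_{h,s,a}$, where $\beta>0$.

The proof is in Appendix A. From now on,

$$
\Gamma=\sqrt{DH\log d},
$$

with natural logarithms and with $D=1/\rho$ for TV sets.

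### A. Markov policies can lose a constant fraction of the horizon

**Lemma 2.** For TV sets with $\rho\le1/2$, $m=1$ and $H=2n+1$, there is an instance and a target that can be met on every trajectory, but that every Markov policy misses by at least $\rho n$ in expectation under some $P\in\mathcal P$.

The instance, given in Appendix A, repeats the example of [1].

## III. Augmented RCMDP

For a target $w$, the remaining budget is $c_h=w-\sum_{h'<h}g_{h'}(s_{h'},a_{h'})$. A *budget policy* has the form $\pi_h(\cdot\mid s_h,c_h)$.

Only finitely many budgets are reachable. As observed in [1], a dynamic adversary makes the process on pairs $(s,c)$ a rectangular robust MDP. Robust dynamic programming [2] therefore gives the following.

**Lemma 3.** For every function $\psi$, some deterministic budget policy maximizes $\inf_\xi\mathbb E^{\pi,\xi}\psi(c_{H+1})$ over all policies. If $\psi$ ignores coordinate $0$, some deterministic budget policy that ignores coordinate $0$ maximizes $\inf_\xi\mathbb E^{\pi,\xi}[G_0+\psi(c_{H+1})]$.

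Problem (1) is not of this form, since each coordinate has its own adversary. Theorem 1 connects the two problems.

## IV. Algorithm

We state the algorithm for TV sets. The accuracy $\epsilon\in(0,1]$ is measured per step.

**Sketching the budget.** Put

$$
k=\min\{H,\lceil9\epsilon^{-2}\log(2d)\rceil\},\qquad q=k/H .
$$

Let $\tilde g$ be $g$ rounded down to multiples of $\epsilon$. A *sketch* $\hat c=(z,\ell)$ consists of a vector and a counter, both initially zero. Define $\hat c\oplus y=(z+y,\ell+1)$ if $\ell<k$, and $\hat c\oplus y=\hat c$ otherwise.

After each action, the policy tosses a private coin. With probability $q$ it replaces $\hat c$ by $\hat c\oplus\tilde g_h(s_h,a_h)$. Its final estimate of $G$ is $\hat G=z/q$. The set $\mathcal C$ of possible sketches satisfies

$$
|\mathcal C|\le\min\big\{(|S||A|H+1)^k,\ (k+1)(k/\epsilon+1)^d\big\}. \tag{3}
$$

**Algorithm 1 (Sketched-budget value iteration).**

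1. Draw $N$ samples at each $(h,s,a)$. Let $\hat{\mathcal L}_{h,s,a}$ be the operator of the TV ball around their empirical distribution.
2. For each multiple $v$ of $\epsilon H$ in $[0,H]$, put $w=(v,b)$ and $\hat W_{H+1}(s,(z,\ell))=-\max_i(w_i-z_i/q)_+$. For $h=H,\dots,1$, compute

$$
\hat W_h(s,\hat c)=\max_a\Big\{(1-q)\hat{\mathcal L}_{h,s,a}\hat W_{h+1}(\cdot,\hat c)+q\,\hat{\mathcal L}_{h,s,a}\hat W_{h+1}\big(\cdot,\hat c\oplus\tilde g_h(s,a)\big)\Big\}. \tag{4}
$$

3. Choose the largest $v$ with $\hat W_1(s_1,(0,0))\ge-11\Gamma-3\epsilon H$, or $v=0$ if there is none. Output its greedy policy $\hat\pi$.

## V. Results

### A. Main Results

**Theorem 1 (The budget suffices).** Suppose Assumption 1 holds and $w$ is attainable.

**(a)** Some deterministic policy satisfies, for every dynamic adversary and every $t\ge0$,

$$
\Pr\Big[\max_i(w_i-G_i)>8\Gamma+t\sqrt{DH}\Big]\le e^{-t^2/5}.
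$$

**(b)** Some deterministic budget policy has $\mathrm{Short}(\pi;w)\le11\Gamma$.

**(c)** Let $\delta\in(0,1)$ and $\Gamma_\delta=8\Gamma+\sqrt{5DH\log(3H/\delta)}$. Some deterministic policy that depends only on the step, the state and the $m$ utility budgets satisfies, for every dynamic adversary,

$$
\mathbb EG_0\ge w_0-\Gamma_\delta-1,\qquad \Pr[G_i\ge w_i-\Gamma_\delta\text{ for all }i\ge1]\ge1-\delta .
$$

The proof is in Appendix B. Part (c) uses exactly the policy class of [1]. Making the thresholds explicit, part (b) gives

$$
V^{\rm dyn}(b)\le V^{\rm stat}(b)\le V^{\rm dyn}(b-11\Gamma\mathbf 1)+11\Gamma .
$$

**Theorem 2 (Both gaps are tight).** There are absolute constants $c,C>0$ and a function $H_0(\rho)$ such that the following hold for all $\rho\in(0,1/2]$ and $d\ge2$. Each instance has TV sets, two states and two actions.

**(a) Static versus dynamic.** If $H\ge C\log d/\rho$, there is an instance and an attainable $w$ such that *every* policy has $w_i-\mathbb E^{\pi,\xi}G_i\ge c\Gamma$ for some $i$ and some dynamic $\xi$.

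**(b) History versus budget.** If $H\ge H_0(\rho)\log d$, there is an instance and a target $w$ that some policy meets in expectation against all dynamic adversaries. Yet every budget policy, even a randomized one, has $w_i-\mathbb E^{\pi,\xi}G_i\ge c\Gamma$ for some $i$ and $\xi$.

The proof is in Appendix C. When $\rho H$ is a large constant times $\log d$, the gap in (a) is linear in $H$. By Theorem 1, it is $o(H)$ once $\rho H/\log d\to\infty$.

**Theorem 3 (Sample complexity).** Suppose the sets are TV balls and (1) is feasible. Run Algorithm 1 with

$$
N=\Big\lceil\frac{2}{\rho^2\epsilon^2}\log\frac{4|S||A|H|\mathcal C|}{\epsilon\delta}\Big\rceil .
$$

With probability at least $1-\delta$,

$$
\mathrm{Short}\big(\hat\pi;(V^{\rm stat},b)\big)\le11\Gamma+7\epsilon H .
$$

The total number of samples is $\tilde O\big(|S||A|H\min\{d,\epsilon^{-2}\}/(\rho\epsilon)^2\big)$. The running time is polynomial in $|S|,|A|,H,d,N$ and $|\mathcal C|$.

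The proof is in Appendix D. By (3), the time is polynomial for fixed $m$. For arbitrary $m$ and fixed $\rho,\epsilon,\delta$, it is $n^{O(\log n)}$ on instances of size $n$. The same guarantee holds for any known sets satisfying Assumption 1, with $\mathcal L$ in place of $\hat{\mathcal L}$.

**Theorem 4 (Quasi-polynomial time is necessary).** Assume the randomized Exponential Time Hypothesis. There is $\epsilon_0>0$ such that, for every fixed $\rho\in(0,1]$ and $c\in(0,1)$, no algorithm does the following in time $n^{(\log n)^{1-c}}$. Given a feasible TV instance of size $n$, including its nominal model, it outputs with probability $0.9$ a policy, executable within that time, whose sub-optimality and violation in (1) are at most $\epsilon_0H$. This holds even for instances with $\Gamma=o(H)$.

The proof is in Appendix E.

**Comparison with prior work.** For one constraint and total error $\epsilon'$, reference [1] uses $\tilde O(|S||A|H^5/\epsilon'^2)$ samples to compete with $V^\diamond$, and bounds the violation in expectation. For $22\Gamma\le\epsilon'\le H$, Theorem 3 uses $\tilde O(|S||A|H^3/(\rho\epsilon')^2)$ samples, competes with $V^{\rm stat}$, and bounds the shortfall.

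Our guarantee does not reach errors $o(\Gamma)$. By Theorem 2(a), no policy can do so in general under this criterion.

### B. Analysis

**Fixed multipliers are not enough.** Take $\rho=1$. In each of the first $H/2$ steps, let the agent choose between payoffs $(1,0)$ and $(0,1)$. In the remaining steps, let the adversary make this choice through the state.

Then $V_1^\lambda(s_1)=H/2$ for every $\lambda\in\Delta_2$, so the target $(H/2,H/2)$ passes every scalar test. However, every policy has a coordinate that the adversary can hold to $H/4$.

**Static adversaries can simulate a martingale.** Draw a martingale of multipliers before the episode. In each block of steps, use the worst model for that block's multiplier. Each realization is a static model, so an attainable target must pass all these tests.

**The agent can follow the resulting potential.** We regularize the value of these tests with entropy and conjugate it. The result is a smooth function of the budget, whose gradient is the agent's multiplier. This gradient can jump between blocks, and a jump of size $x$ costs up to $Dx$. The key point is that the same jump raises the potential by $x^2/(2\eta)$, where $1/\eta$ is the regularization weight. The net cost is $O(\eta D^2)$, however irregularly the model varies.

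**The lower bounds.** A dynamic adversary can shift a sum by a constant fraction of its standard deviation while keeping the likelihood ratio at most $3/2$. A static adversary that shifts the sum also inflates its far tail, where the agent can compensate cheaply. This gives Theorem 2(a). For part (b), the adversary disguises its intervention as an ordinary fluctuation of the budget.

## VI. Conclusion and Future Works

Under TV uncertainty, remembering only the budget and facing a dynamic adversary each cost $\Theta(\sqrt{H\log(m+1)/\rho})$ in the worst case. At the same total cost, expected constraints can be enforced within a single episode.

Two questions remain. We do not know the corresponding law for general KL and $\chi^2$ sets with sparse supports, where Assumption 1 may need $D$ of order $H$. We also have not shown that the sample bound of Theorem 3 is optimal.

## Appendix

### A. Proofs of Lemmas 1 and 2

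**Proof of Lemma 1.** For a TV ball with center $Q$,

$$
\mathcal LV=\min V+\int_0^{\operatorname{sp}V}\big(Q(V-\min V>t)-\rho\big)_+\,dt. \tag{5}
$$

Indeed, every $p$ in the ball gives the event $\{V-\min V>t\}$ at least the mass in the integrand. Equality holds for all $t$ when the highest-valued mass $\rho$ is moved to a minimizer of $V$.

In cases 1 and 2, for every $V$ and every $s^*\in\arg\min V$, some worst-case $p$ has $p(s^*)\ge\beta$. For TV, take the distribution just described. For KL and $\chi^2$, suppose a worst-case $p$ has $p(s^*)<P^0(s^*)$. Fill this deficit from the excess mass of states where $p>P^0$. This does not increase $pV$. Every changed coordinate moves toward its nominal value, so the divergence does not increase either.

It follows that $\mathcal MV=\mathcal LV-\beta\min V$ is monotone. To see this, let $V\le V'$ have a common minimizer $s^*$, and take such a worst-case $p'$ for $V'$. Then

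$$
\mathcal LV'-\mathcal LV\ge p'(V'-V)\ge\beta(\min V'-\min V).
$$

For general $V\le V'$, divide the segment between them into finitely many pieces, each with a common minimizer. In case 3, the map $\mathcal MV=\mathcal LV-\beta\nu_hV$ is monotone because $p-\beta\nu_h\ge0$.

In every case, $\mathcal M(V+x)=\mathcal MV+(1-\beta)x$ for constants $x$, and $\mathcal L-\mathcal M$ does not depend on $(s,a)$. Hence, as $(s,a)$ varies, $\mathcal L_{h,s,a}V-\mathcal L_{h,s,a}V'$ stays in an interval of length $(1-\beta)\operatorname{sp}(V-V')$. Also, $\langle\lambda-\mu,g_h(s,a)\rangle$ stays in an interval of length $\|\lambda-\mu\|_1$. By (2),

$$
\operatorname{sp}(V_h^\lambda-V_h^\mu)\le\|\lambda-\mu\|_1+(1-\beta)\operatorname{sp}(V_{h+1}^\lambda-V_{h+1}^\mu).
$$

Summing the geometric series proves the lemma. ∎

**Proof of Lemma 2.** Take two states and uniform nominal transitions. Step 1 pays zero. At even steps, one state pays $(1,0)$ and the other pays $(0,1)$. At later odd steps, the action selects between these vectors. Always selecting the vector not just received gives $G=(n,n)$.

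Let $P^{(i)}$ lower the probability of the state paying coordinate $i$ to $1/2-\rho$ at even steps, and be nominal otherwise. A Markov policy has the same action distribution at odd steps under both models. Thus $\mathbb E^{P^{(0)}}G_0+\mathbb E^{P^{(1)}}G_1=2n-2\rho n$. ∎

### B. Proof of Theorem 1

Since $w_i\le H$, part (a) is trivial if $8\Gamma\ge H$. Assume $8\Gamma<H$ and put

$$
L=\lceil D\rceil,\qquad J=\lceil H/L\rceil,\qquad \eta=\sqrt{\log d/(DH)} .
$$

Then $L\le2D\le H/20$, so $JL^2\le(H+L)L\le2.1DH$.

Divide the episode into $J$ blocks of at most $L$ steps. Block $j$ starts at step $t_j$, and $t_{J+1}=H+1$. Let $x_j=s_{t_j}$, and let $G^{(j)}\in[0,L]^d$ be the payoff of block $j$. Define

$$
u_j(\lambda)=V^\lambda_{t_j}(s_1)-V^\lambda_{t_{j+1}}(s_1),\qquad
Y_j(\lambda)=\langle\lambda,G^{(j)}\rangle+V^\lambda_{t_{j+1}}(x_{j+1})-V^\lambda_{t_j}(x_j).
$$

Let $\pi^\lambda$ be greedy in (2), and let $P^\lambda$ attain the minimum in (2) at every $(h,s,a)$. Summing the one-step Bellman inequalities gives two facts.

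- If block $j$ uses $P^\lambda$, then $\mathbb E[Y_j(\lambda)\mid\text{past}]\le0$ for every policy.
- If block $j$ uses $\pi^\lambda$, then $\mathbb E[Y_j(\lambda)\mid\text{past}]\ge0$ for every dynamic adversary.

**Step 1: the cost of changing multipliers.** On every trajectory, and for all $\lambda_1,\dots,\lambda_J\in\Delta_d$,

$$
\Big|\sum_j\big(\langle\lambda_j,G^{(j)}\rangle-u_j(\lambda_j)-Y_j(\lambda_j)\big)\Big|\le L\sum_{j\ge2}\|\lambda_j-\lambda_{j-1}\|_1. \tag{6}
$$

Indeed, put $B_j(\lambda)=V^\lambda_{t_j}(x_j)-V^\lambda_{t_j}(s_1)$. The $j$th summand is $B_j(\lambda_j)-B_{j+1}(\lambda_j)$, and $B_1=B_{J+1}=0$. The sum therefore equals $\sum_{j\ge2}(B_j(\lambda_j)-B_j(\lambda_{j-1}))$. Assumption 1 gives (6).

**Step 2: what attainability implies.** On $\Delta_d$, define

$$
U_{J+1}=0,\qquad U_j=\operatorname{vex}(u_j+U_{j+1}),
$$

where $\operatorname{vex}$ denotes the largest convex minorant. Each $u_j$ is continuous. By Carathéodory's theorem and compactness, each $U_j$ is bounded and lower semicontinuous, and $U_j(\lambda)$ is the average of $u_j+U_{j+1}$ under some finitely supported distribution with mean $\lambda$.

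Fix $\lambda_0\in\Delta_d$. Given $\lambda_{j-1}$, draw $\lambda_j$ from this distribution for $U_j(\lambda_{j-1})$. We obtain a martingale with $\mathbb E\sum_ju_j(\lambda_j)=U_1(\lambda_0)$.

Draw its entire path before the episode, and use $P^{\lambda_j}$ in block $j$. Given the path, this is a static model. Run against it a policy that attains $w$. Then $\mathbb E[G\mid\text{path}]\ge w$, so $\mathbb E\langle\lambda_J,G\rangle\ge\langle\lambda_0,w\rangle$.

Moreover, $\mathbb E[G^{(j)}\mid\text{path}]$ depends only on $\lambda_1,\dots,\lambda_j$. The martingale property gives $\mathbb E\langle\lambda_J,G^{(j)}\rangle=\mathbb E\langle\lambda_j,G^{(j)}\rangle$. Using (6) and $\mathbb EY_j(\lambda_j)\le0$,

$$
\langle\lambda_0,w\rangle\le U_1(\lambda_0)+L\sum_j\mathbb E\|\lambda_j-\lambda_{j-1}\|_1 .
$$

Let $R(\lambda)=\sum_i\lambda(i)\log\lambda(i)\in[-\log d,0]$. By Pinsker's inequality and the martingale property,

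$$
\tfrac12\sum_j\mathbb E\|\lambda_j-\lambda_{j-1}\|_1^2\le\sum_j\mathbb E\,\mathrm{KL}(\lambda_j\|\lambda_{j-1})=\mathbb ER(\lambda_J)-R(\lambda_0)\le\log d .
$$

Since $Lx\le x^2/(2\eta)+\eta L^2/2$, we conclude that

$$
\langle\lambda,w\rangle\le U_1(\lambda)+\frac{\log d}{\eta}+\frac{\eta JL^2}{2}\qquad\text{for all }\lambda\in\Delta_d. \tag{7}
$$

**Step 3: the potential.** For $z\in\mathbb R^d$, let

$$
F_j(\lambda,z)=U_j(\lambda)+\langle\lambda,z\rangle+R(\lambda)/\eta,\qquad \Psi_j(z)=\min_{\lambda\in\Delta_d}F_j(\lambda,z),
$$

with minimizer $\Lambda_j(z)$. The function $R$ is $1$-strongly convex in $\ell_1$, so

$$
F_j(\lambda,z)\ge\Psi_j(z)+\|\lambda-\Lambda_j(z)\|_1^2/(2\eta). \tag{8}
$$

This has two consequences:

$$
\|\Lambda_j(z+y)-\Lambda_j(z)\|_1\le\eta\|y\|_\infty,\qquad
\Psi_j(z+y)\ge\Psi_j(z)+\langle\Lambda_j(z),y\rangle-\tfrac\eta2\|y\|_\infty^2. \tag{9}
$$

For the first, apply (8) at $z$ and at $z+y$, each with the other minimizer, and add. For the second, add $\langle\lambda,y\rangle$ to (8), apply Hölder's inequality and minimize over $\lambda$.

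**Step 4: the policy.** Let $z_j=-c_{t_j}$, so that $z_1=-w$ and $z_{j+1}=z_j+G^{(j)}$. In block $j$, play $\pi^{\lambda_j}$, where now

$$
\lambda_j=\Lambda_{j+1}(z_j).
$$

Put $e_j=\|\lambda_j-\Lambda_j(z_j)\|_1$. Since $u_j+U_{j+1}\ge U_j$, inequality (8) gives

$$
\Psi_{j+1}(z_j)+u_j(\lambda_j)\ge F_j(\lambda_j,z_j)\ge\Psi_j(z_j)+e_j^2/(2\eta).
$$

Together with (9), this yields

$$
\Psi_{j+1}(z_{j+1})-\Psi_j(z_j)\ge\langle\lambda_j,G^{(j)}\rangle-u_j(\lambda_j)+\frac{e_j^2}{2\eta}-\frac{\eta L^2}{2}.
$$

For $j\ge2$ we have $\lambda_{j-1}=\Lambda_j(z_{j-1})$, so (9) also gives $\|\lambda_j-\lambda_{j-1}\|_1\le e_j+\eta L$. Sum over $j$, apply (6), and use $e_j^2/(2\eta)-Le_j\ge-\eta L^2/2$. We obtain

$$
\Psi_{J+1}(G-w)\ge\Psi_1(-w)+\sum_jY_j(\lambda_j)-2\eta JL^2 .
$$

Evaluating at the vertices of $\Delta_d$ gives $\Psi_{J+1}(G-w)\le\min_i(G_i-w_i)$. By (7), $\Psi_1(-w)\ge-2\log d/\eta-\eta JL^2/2$. Hence, on every trajectory,

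$$
\max_i(w_i-G_i)\le\frac{2\log d}\eta+\frac52\eta JL^2-\sum_jY_j(\lambda_j)\le8\Gamma-\sum_jY_j(\lambda_j).
$$

Given the past, $Y_j(\lambda_j)$ has nonnegative mean and lies in an interval of length $L+D\le2L$. The Azuma–Hoeffding inequality gives

$$
\Pr\Big[\sum_jY_j(\lambda_j)<-t\sqrt{DH}\Big]\le\exp\Big(-\frac{t^2DH}{2JL^2}\Big)\le e^{-t^2/5}.
$$

This proves (a).

**Step 5: budget policies.** Integrating the tail bounds the shortfall by $8\Gamma+\frac12\sqrt{5\pi DH}\le11\Gamma$. Lemma 3 with $\psi(c)=-\max_i(c_i)_+$ gives (b).

For (c), let $E$ be the event that $G_i<w_i-\Gamma_\delta$ for some $i\ge1$. Consider the objective $G_0-(2H/\delta)\mathbf 1_E$. The policy of (a) misses $w$ by more than $\Gamma_\delta$ with probability at most $\delta/(3H)$. Its worst-case objective is therefore at least $(w_0-\Gamma_\delta)_+-1$.

The policy from Lemma 3 does at least as well, which gives the reward bound. It also gives $H-(2H/\delta)\Pr[E]\ge-1$, so $\Pr[E]\le\delta$. ∎

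### C. Proof of Theorem 2

We use payoffs in $[-1,1]$. The map $g\mapsto(g+1)/2$ restores the normalization, preserves the class of budget policies and halves every gap. The states are $\pm1$ and the actions are $0,1$. Nominal transitions do not depend on actions. Unspecified payoffs are zero, and unspecified nominal transitions lead to $-1$.

**Noise phase.** This consists of $n$ transitions $x_0\to x_1\to\dots\to x_n$, with $P^0(+\mid+)=1$ and $P^0(+\mid-)=2\rho$. Let $P^*$ flip the state with probability $\rho$. Every kernel in the ball has $p(+\mid x)\ge P^*(+\mid x)$. The ball contains every kernel with $0\le p(+\mid x)-P^*(+\mid x)\le\rho$.

Put $Z=\sum_{t=1}^nx_t$ and $\sigma^2=n(1-\rho)/\rho$. Under $P^*$, the variables $x_t-(1-2\rho)x_{t-1}$ are martingale differences, bounded by $2$, with conditional variance $4\rho(1-\rho)$. Their sum is within $2$ of $2\rho Z$.

By the martingale central limit theorem for arrays [20], $Z/\sigma$ converges in law to a standard normal $X$ along every sequence with $\rho n\to\infty$. Its second moment is bounded, so expectations of continuous functions of linear growth converge too. These limits are thus uniform in $\rho$ and $x_0$.

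We couple any admissible process with the $P^*$-chain $(x_t^*)$ using independent uniforms $\omega_t$ on $[0,1]$. Each process moves to $+$ exactly when $\omega_t$ is at most its probability of doing so. Since $\rho\le1/2$, the inequality $x_0\ge x_0^*$ implies $x_t\ge x_t^*$ for all $t$. If $\omega_t\le\rho$, both processes move to $+$.

**Purchase phase.** This consists of $n$ steps in which action $a$ pays $(-a,a)$. Let $y\in[0,n]$ be the number of times action $1$ is played.

#### 1) One period for part (a)

Put $\theta=10^{-3}$. Run a noise phase in which each of $x_1,\dots,x_n$ pays $(x_t,-\theta x_t)$, followed by a purchase phase. Then

$$
G_0=Z-y,\qquad G_1=y-\theta Z .
$$

Set $w=10^{-4}\sigma\,(-3.9,\ 3.7)$. We use the values $\Pr[X>3]>1.3\cdot10^{-3}$ and $\mathbb E(X-3)_+=3.82\ldots\cdot10^{-4}$.

*The target is attainable for large $\rho n$.* Play action $0$ in the noise phase. Then randomize so that the expected purchase is $(Z-3\sigma)_+$. Fix a static model, and use the coupling with $x_0^*=x_0$ and $Z^*=\sum_tx_t^*$. Then

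$$
\mathbb EG_0=\mathbb E\min(Z,3\sigma)\ge\mathbb E\min(Z^*,3\sigma)=-\sigma\,\mathbb E(X-3)_++o(\sigma)\ge w_0 .
$$

For the utility, put $\ell=\lceil\log(\rho n)/\rho\rceil$ and $I_t=\{j\ge1:t-\ell<j\le t\}$. Let $E_t$ be the event that $t\le\ell$ or that $\omega_j\le\rho$ for some $j\in I_t$. Then $\Pr[E_t^c]\le1/(\rho n)$. Because the model is static, $(x_t-x_t^*)\mathbf 1_{E_t}$ is a function of $(\omega_j)_{j\in I_t}$ alone.

Let $Z^{(t)}$ be $Z^*$ recomputed with these uniforms replaced by $1$. It is independent of them and is at most $Z^*$. After the window, the two chains merge with probability at least $\rho$ per step, so

$$
\mathbb E(Z^*-Z^{(t)})\le2\ell+2/\rho=o(\sigma).
$$

Thus $\Pr[Z^{(t)}>3\sigma]\ge\theta$ for all $t$ once $\rho n$ is large. By convexity and independence,

$$
\begin{aligned}
\mathbb E(Z-3\sigma)_+-\mathbb E(Z^*-3\sigma)_+
&\ge\sum_t\mathbb E\big[\mathbf 1\{Z^{(t)}>3\sigma\}(x_t-x_t^*)\mathbf 1_{E_t}\big]\\
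&\ge\theta\,(\mathbb EZ-\mathbb EZ^*-2/\rho).
\end{aligned}
$$

Both $\mathbb EZ^*$ and $1/\rho$ are $o(\sigma)$. Therefore $\mathbb EG_1\ge\sigma\,\mathbb E(X-3)_+-o(\sigma)\ge w_1$.

*Dynamic adversaries defeat every policy.* Let $\xi_0$ use $P^*$ in the noise phase. Let $\varphi$ be $Z/\sigma$ clipped to $[-1,1]$, and put

$$
f=1+0.49(\varphi-\mathbb E^*\varphi).
$$

For large $\rho n$, we have $f\in[1/2,3/2]$. Let $\xi_1$ generate the noise path with density $f$ relative to $P^*$. Both adversaries ignore actions and are nominal afterwards.

We check that $\xi_1$ is admissible. Put $f_\pm=\mathbb E^*[f\mid x_0,\dots,x_{t-1},x_t=\pm]$. The coupling gives

$$
0\le f_+-f_-\le\frac1{2\sigma}\sum_{j\ge0}2(1-2\rho)^j=\frac1{2\rho\sigma}.
$$

By Bayes' rule, $\xi_1$ raises the probability of $x_t=+$ by

$$
\frac{\rho(1-\rho)(f_+-f_-)}{\mathbb E^*[f\mid x_0,\dots,x_{t-1}]}\in[0,1/\sigma].
$$

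This is at most $\rho$ for large $\rho n$, as required.

For every policy, $\mathbb E^{\xi_1}y=\mathbb E^{\xi_0}[fy]\le\frac32\mathbb E^{\xi_0}y$. Gaussian integration by parts gives $\mathbb E^{\xi_1}Z/\sigma\to0.49\Pr[|X|\le1]>0.334$. Hence

$$
\tfrac32\mathbb E^{\xi_0}G_0+\mathbb E^{\xi_1}G_1\le\tfrac32\mathbb E^*Z-\theta\,\mathbb E^{\xi_1}Z\le-3.3\cdot10^{-4}\sigma .
$$

On the other hand, $\frac32w_0+w_1=-2.15\cdot10^{-4}\sigma$. With $\lambda=(3/5,2/5)$, we obtain

$$
\sum_{i=0}^1\lambda_i\big(w_i-\mathbb E^{\xi_i}G_i\big)\ge4\cdot10^{-5}\sigma. \tag{10}
$$

#### 2) One period for part (b)

The period has four phases.

1. A noise phase pays $(x_t,0)$, with sum $Z_0$.
2. A noise phase pays $(0,x_t)$, with sum $Z_1$.
3. For $n$ steps the nominal state is $-$, and each visit to $+$ pays $(1,-1)$. Let $Y$ count these visits.
4. A purchase phase follows.

Each noise phase is entered by a transition whose nominal destination is $x_0=-$. Let $\mu=\mathbb E^*[Z\mid x_0=-]$ and $w=(\mu,\mu)$. The history-dependent choice $y=Y$ gives $G=(Z_0,Z_1)$. By the coupling, it meets $w$ in expectation against every dynamic adversary.

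Let $\xi_0$ use $P^*$ in both noise phases and be nominal elsewhere. Let $\xi_1$ do the same, except that in phase 3 it moves mass $\rho$ to $+$ until the count reaches $(Z_1-Z_0)_+$. Under both adversaries, $Z_0$ and $Z_1$ are independent and identically distributed.

Let $E$ be the event that $\xi_1$ fails to reach this count. Then

$$
\Pr[E]\le\Pr[Z_1-Z_0>\rho n/2]+\Pr[\mathrm{Bin}(n,\rho)<\rho n/2].
$$

For fixed $\rho$, this is exponentially small in $n$ by the Azuma–Hoeffding inequality.

Under both adversaries the state is $-$ throughout the purchase phase. Given the budget at the start of the period, the expected purchase of a budget policy is therefore a function $\bar y\ge0$ of the payoff from phases 1–3. That payoff is $(Z_0,Z_1)$ under $\xi_0$. Under $\xi_1$, outside $E$, it is $(Z_0\vee Z_1,Z_0\wedge Z_1)$. Since

$$
\bar y(Z_0\vee Z_1,Z_0\wedge Z_1)\le\bar y(Z_0,Z_1)+\bar y(Z_1,Z_0),
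$$

we have $\mathbb E^{\xi_1}y\le2\mathbb E^{\xi_0}y+n\Pr[E]$. Consequently,

$$
\begin{aligned}
2(\mu-\mathbb E^{\xi_0}G_0)+(\mu-\mathbb E^{\xi_1}G_1)&=2\mathbb E^{\xi_0}y-\mathbb E^{\xi_1}y+\mathbb E^{\xi_1}Y\\
&\ge\mathbb E(Z_1-Z_0)_+-3n\Pr[E]=(\pi^{-1/2}+o(1))\sigma .
\end{aligned}
$$

Thus (10) holds for budget policies, with $\lambda=(2/3,1/3)$, once $n$ exceeds a function of $\rho$.

#### 3) Many constraints

Concatenate $K=\lfloor\log_2d\rfloor$ periods. Each has at most $4n+3$ steps, so we may take $n=\lfloor H/(7K)\rfloor$ and pad the episode with zero payoffs. The hypotheses on $H$ make $n$ large enough for the arguments above.

Index coordinates by $I\in\{0,1\}^K$, duplicating some if $d>2^K$. In period $j$, coordinate $I$ receives that period's payoff number $I_j$. Its target is $w_I=\sum_jw_{I_j}$. The one-period guarantees hold from either starting state, so they add up.

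For the lower bound, draw the bits of $I$ independently from $\lambda$, and use $\xi_{I_j}$ in period $j$. The bit $I_j$ is independent of the history before that period. Applying (10) conditionally on this history and summing gives

$$
\mathbb E(w_I-G_I)\ge4\cdot10^{-5}K\sigma=\Omega\big(\sqrt{H\log d/\rho}\big).
$$

Some fixed $I$, with its adversary, attains at least this average. ∎

### D. Proof of Theorem 3

**Sketch error.** We claim that

$$
\mathbb E\|\hat G-G\|_\infty\le2\epsilon H, \tag{11}
$$

even if the agent and the adversary see all coins already tossed. Rounding contributes at most $\epsilon H$. If $k=H$, there is no other error.

Otherwise, let $\omega_h\in\{0,1\}$ be the coins and put $M=\sum_h(\omega_h-q)\tilde g_h(s_h,a_h)$. Each coordinate is a martingale whose increments are bounded by $1$ and have conditional variance at most $q$. Hence $\mathbb Ee^{\pm tM_i}\le e^{t^2k}$ for $0\le t\le1$. Taking $t=\sqrt{\log(2d)/k}$ gives $\mathbb E\|M\|_\infty\le2\sqrt{k\log(2d)}$.

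The expected number of samples discarded by a full sketch is $\mathbb E(\sum_h\omega_h-k)_+\le\sqrt k/2$. After division by $q$, these two errors total at most $3H\sqrt{\log(2d)/k}\le\epsilon H$. This proves (11).

**Span of the empirical values.** Append the same sequence of vectors to $\hat c$ and to $\hat c\oplus y$. The resulting sums differ by $0$, by $y$, or by $y-y'$ with $y'\in[0,1]^d$. Their terminal values therefore differ by at most $1/q$.

The recursion (4) is nonexpansive, so backward induction gives $|\hat W_h(s,\hat c\oplus y)-\hat W_h(s,\hat c)|\le1/q$. The expression maximized in (4) is thus within $1$ of $\hat{\mathcal L}_{h,s,a}\hat W_{h+1}(\cdot,\hat c)$.

By (5), $\hat{\mathcal L}W-\min W\in[0,(1-\rho)\operatorname{sp}W]$. Therefore

$$
\operatorname{sp}\hat W_h(\cdot,\hat c)\le2+(1-\rho)\operatorname{sp}\hat W_{h+1}(\cdot,\hat c),
$$

and all these spans are at most $2/\rho$.

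**Concentration.** As in [1], we use that $\hat W_{h+1}$ is independent of the samples for step $h$. The Dvoretzky–Kiefer–Wolfowitz inequality [21] says that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2Nx^2}$. With (5), this gives

$$
\Pr\Big[\big|\hat{\mathcal L}_{h,s,a}\hat W_{h+1}(\cdot,\hat c)-\mathcal L_{h,s,a}\hat W_{h+1}(\cdot,\hat c)\big|>\epsilon\Big]\le2e^{-N\rho^2\epsilon^2/2}.
$$

There are at most $2|S||A|H|\mathcal C|/\epsilon$ choices of $(h,s,a,\hat c,v)$. With probability at least $1-\delta$, all these deviations are at most $\epsilon$. We work on this event.

Let $W$ solve (4) with the true operators. Let $W^{\hat\pi}$ solve it with the true operators and the empirical greedy actions. Since $\mathcal L$ is nonexpansive, backward induction shows that both initial values are within $\epsilon H$ of $\hat W_1$.

**Completing the proof.** Let $v$ be $V^{\rm stat}$ rounded down to the grid, so that $(v,b)$ is attainable. Run the policy of Theorem 1(b) against the adversary that uses the minimizers defining $W$. The expected terminal value is then at most $W_1$.

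Conditional on all coins, this adversary is an ordinary dynamic adversary. Theorem 1(b) and (11) therefore give $W_1\ge-11\Gamma-2\epsilon H$. So $v$ passes the test in step 3, and the selected value satisfies $\hat v\ge V^{\rm stat}-\epsilon H$.

For $\hat v$, we have $W_1^{\hat\pi}\ge-11\Gamma-4\epsilon H$. This bounds the expected terminal value of $\hat\pi$ against every dynamic adversary. By (11), $\mathrm{Short}(\hat\pi;(\hat v,b))\le11\Gamma+6\epsilon H$. Replacing $\hat v$ by $V^{\rm stat}$ adds at most $\epsilon H$. The sample and time bounds follow from (3)–(5). ∎

### E. Proof of Theorem 4

The hypothesis says that 3-SAT with $\nu$ clauses has no bounded-error algorithm running in time $2^{o(\nu)}$.

We use Dinur's PCP theorem [19] in its bounded-occurrence form. There are constants $B$ and $\gamma_0>0$, and a polynomial-time reduction to 3-CNF formulas with $M=\nu\,\mathrm{polylog}\,\nu$ clauses in which each variable occurs at most $B$ times. Satisfiable inputs remain satisfiable. For unsatisfiable inputs, every assignment violates at least $\gamma_0M$ clauses.

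Put $r=\lceil\sqrt{3M}\rceil$, and split the variables into $r$ *blocks* of size at most $r$. Each clause shares a block with fewer than $3Br$ other clauses. Greedy coloring divides the clauses into $3Br$ *groups*, so that no two clauses in a group share a block. Each group then has at most $r$ clauses. Put $T=3Br^2$ and $\gamma=\gamma_0/(36B)$. Since $r^2\le12M$, we have $\gamma T\le\gamma_0M$.

**Instance.** The states are $\{1,2,3\}^r$, and all nominal transitions are self-loops. The actions are the vectors $a\in\{0,1/T,\dots,1\}^r$ with mean at most $1-\gamma$. There is one constraint $(y,\alpha)$, with threshold $T$, for each block $y$ and each assignment $\alpha$ to that block. The episode has three phases of $T$ steps.

1. The zero action pays $1$ to every utility. Every other action pays reward $1$.
2. Each group occupies $r$ consecutive steps. State $s$ selects literal number $s_j$ in the $j$th clause of the current group. Utility $(y,\alpha)$ receives $1$ if some selected literal belongs to block $y$ and is false under $\alpha$.
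3. Action $a$ pays $a_y$ to utility $(y,\alpha)$.

All other payoffs are zero. Playing the zero action throughout is feasible. The instance has size $n=2^{O(r\log r)}$, and $\Gamma=O(r^{3/2})=o(H)$.

**Unsatisfiable input.** Fix any trajectory. Let $R_y$ be the minimum over $\alpha$ of the phase-2 utility of $(y,\alpha)$. The minimizers together form an assignment, which violates at least $\gamma T$ clauses.

At each of the $r$ steps of its group, a violated clause contributes $1$ to the block of its selected literal. Clauses in the same group contribute to different blocks. Thus $\sum_yR_y\ge r\gamma T$.

The action $a_y=1-R_y/T$ is therefore available, and playing it in phase 3 satisfies every constraint. All of phase 1 can be spent on reward, so $V^{\rm stat}=T$. Set $\epsilon_0=\gamma/12$. The output policy then has nominal expected reward at least $T-\gamma T/4$.

**Satisfiable input.** Fix a satisfying assignment $(\alpha_y)$. Consider the static adversary that, on each transition into a phase-2 step, moves mass $\rho$ to a fixed state selecting true literals for that step's group. It is nominal elsewhere. In expectation, at most $1/\rho$ steps per group are spent outside that state.

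Let $\bar r$ be the expected reward of the output policy, which equals its nominal expected reward. Averaging the constraints $(y,\alpha_y)$ over $y$ gives

$$
(T-\bar r)+3Br/\rho+(1-\gamma)T\ge T-\gamma T/4 .
$$

For large $r$, this implies $\bar r\le T-\gamma T/2$.

A constant number of nominal simulations distinguishes the two cases. Since $\log n=\sqrt\nu\,\mathrm{polylog}\,\nu$, the total time is $2^{O((\log n)^{2-c})}=2^{o(\nu)}$, contradicting the hypothesis. ∎
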